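# The Price of a Refined Asymptotic Rate for Fixed-Step Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu gave two accelerated methods for smooth strongly convex functions with condition number $\kappa$. HNAG$^+$ reduces the squared error at the optimal global rate $1-2/\sqrt\kappa$. HNAG$^{++}$ has the faster asymptotic rate $1-2\sqrt{2/\kappa}$ under a local symmetry condition. We prove that no fixed-step method has both properties, and we determine both ends of the trade-off to leading order as $\kappa\to\infty$. The coefficients of such a method are scalars chosen in advance; they may use unlimited memory and vary with the iteration and the horizon. Global rates are uniform in the function and the dimension.

A method with asymptotic rate $1-2\sqrt{2/\kappa}$, even on quadratics alone, has global rate no better than $1-\frac43\sqrt{2/\kappa}$, and HNAG$^{++}$ attains this bound. A method with the optimal global rate has no better leading constant on the class of quadratics. Between these ends, three-step methods gain order $\sqrt\varepsilon$ in the asymptotic constant for a loss of $\varepsilon$ in the global one.

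## 1 Introduction

Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu>1$. A *fixed-step method* approximates the minimizer $x^\star$ of $f\in\mathcal S_{\mu,L}$ by
$$
x_k=x_0-\sum_{j<k}H_{kj}\nabla f(x_j),\qquad 1\le k\le N,\tag{1.1}
$$
and returns $x_N$. The real numbers $H_{kj}$ depend only on $k,j,\mu,L,N$. A *scheme* prescribes such a method for every $\mu,L,N$. Any momentum iteration with predetermined parameters, started at rest, gives a scheme once we choose which of its sequences to return.

Write $r_\kappa=1-(c+o(1))/\sqrt\kappa$ as $\kappa\to\infty$. A scheme has *global constant* $c$ if
$$
\|x_N-x^\star\|^2\le K_\kappa\, r_\kappa^N\,\|x_0-x^\star\|^2
$$
for all $N$, $d$, $f\in\mathcal S_{\mu,L}$ and $x_0$. It has *asymptotic constant* $c$ on a subclass if
$$
\limsup_{N\to\infty}\|x_N-x^\star\|^{2/N}\le r_\kappa
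$$
for each $f$ in that subclass and each $x_0$.

Chen and Xu [3] call $f$ *locally asymptotically symmetric* (LAS) when its Bregman asymmetry at the minimizer satisfies
$$
\langle\nabla f(x),x-x^\star\rangle-2\bigl(f(x)-f(x^\star)\bigr)=o(\|x-x^\star\|^2).\tag{1.2}
$$
This holds for every $\mathcal C^2$ function in $\mathcal S_{\mu,L}$. They prove that HNAG$^+$ has global constant $2$, and that HNAG$^{++}$ has global constant $\sqrt2$ and asymptotic constant $2\sqrt2$ on LAS functions. We ask whether a single scheme can have the better constant of each, and if not, how much must be given up.

### 1.1 Related Work

The global constant $2$ is attained by triple momentum [16], and Drori and Taylor [4] showed that it is optimal. Park, Park and Ryu [11] obtained the global constant $\sqrt2$ for a strongly convex version of the optimized gradient method. Van Scoy and Lessard [17] reached the asymptotic constant $2\sqrt2$ on $\mathcal C^2$ functions with a globally convergent method. For Nesterov's method, Gannot [6] proved the global constant $4/3$, and Pokutta and Stellato [13] proved it sharp. The corresponding estimate for the heavy-ball flow is in [1].

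The closest work is by Pasechnyuk-Vilensky and Takáč [12]. They compute exact global constants for stationary two-step methods. They also bound the constant of stationary finite-memory methods whose slow dynamics is the heavy-ball flow. Their Corollary 3.2 describes how this flow trades its quadratic rate against its global rate as the damping varies. At the step size of the two methods of [3], a quadratic constant $c$ corresponds to the global constant
$$
\tfrac13\,(c+8/c),\qquad 2\le c\le2\sqrt2.\tag{1.3}
$$
Thus the values $2$ and $4\sqrt2/3$ already appear there for one flow. We show that general methods cross the curve (1.3) at every interior point, and that no fixed-step method crosses it at either end.

Lessard and Seiler [10] bound the rates that a fixed multiplier can certify for stationary methods. Grimmer, Jo and Park [8] study the optimality and uniqueness of fixed-step methods without strong convexity.

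Our upper bounds use the frequency-domain technique of [6, 9]. Our lower bounds start from performance estimation duality [5, 15]. The elimination in Section 3 is the state reduction used for Markov chains [7]. It serves as a time-varying substitute for the factorization of Zames–Falb multipliers [18].

### 1.2 Approach and Contribution

We study an arbitrary method through the dual certificate of its global bound. The main results are the first two below.

1. **The exact price of the refined rate.** A scheme with asymptotic constant $2\sqrt2$ on quadratics has global constant at most $4\sqrt2/3\approx1.886$ (Theorems 4.1 and 6.1). HNAG$^{++}$ attains this value (Theorem 2.1).

2. **Rigidity of the optimal global rate.** A scheme with global constant $2$ has asymptotic constant at most $2$ on quadratics (Theorems 5.1 and 6.1). Hence neither LAS nor any amount of differentiability improves its guarantee.

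3. **Methods between the two ends.** For $2<c<2\sqrt2$, a stationary three-step scheme has asymptotic constant $c$ on LAS functions and global constant $8c/(4+c^2)$ (Theorem 2.2).

Both lower bounds have quantitative forms that hold at every horizon $N$. We do not determine the optimal curve between the ends. Table 1 collects the constants.

| Scheme | Global | Asymptotic on LAS | Status among fixed-step schemes |
|---|---|---|---|
| HNAG$^+$ | $2$ [3] | $2$ [3] | best asymptotic constant for this global constant |
| Three-step | $8c/(4+c^2)$ | $c$ | above the curve (1.3) |
| HNAG$^{++}$ | $4\sqrt2/3$ | $2\sqrt2$ [3] | best global constant for this asymptotic constant |

*Table 1. Leading constants for the squared distance to the minimizer.*

### 1.3 Preliminaries

After scaling and translation, we take $\mu=1$, $L=\kappa$, $x^\star=0$ and $f(0)=0$. Put $h=\kappa^{-1/2}$. We use the shifted gradient, the gradient step, and a multiple of the doubly shifted energy of [3]:
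$$
g=\nabla f(x)-x,\qquad u=x-h^2\nabla f(x),\qquad
\varphi=(1-h^2)\Bigl(f(x)-\tfrac12\|x\|^2\Bigr)-\tfrac{h^2}{2}\|g\|^2 .
$$
They satisfy
$$
u+h^2g=(1-h^2)x.\tag{1.4}
$$
The index $\star$ refers to the minimizer, where all these quantities vanish. In these variables, the interpolation theorem [15, Theorem 4] says that finitely many points, gradients and values come from a function in $\mathcal S_{1,\kappa}$ if and only if
$$
I_{ij}:=\varphi_j-\varphi_i+\langle g_i,u_i-u_j\rangle\ge0\qquad\text{for all }i,j.\tag{1.5}
$$
Comparison with $\star$ gives $0\le\varphi_i\le\langle g_i,u_i\rangle$.

On $f(x)=\lambda x^2/2$, the method (1.1) produces $x_k=P_k(\lambda)x_0$, where $\deg P_k\le k$ and $P_k(0)=1$. Set $T=hN$ and define $W$, $c_{\rm g}$ and $c_{\rm q}$ by
$$
W=\sup_{d,\,f,\,x_0\ne0}\frac{\|x_N\|^2}{\|x_0\|^2}=e^{-c_{\rm g}T},\qquad
\max_{1\le\lambda\le\kappa}P_N(\lambda)^2=e^{-c_{\rm q}T}.
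$$
The function
$$
U(\lambda)=T^{-1}\log|P_N(\lambda)|^2
$$
is subharmonic on $\mathbb C$, and $U(0)=0$.

Bernstein's lemma [14] bounds a polynomial of degree at most $N$ at $t\in\mathbb C$ by its maximum modulus on $[-1,1]$ times $\max_\pm|t\pm\sqrt{t^2-1}|^N$. Take $t=1+2v^2$ with $v^2=(1-\lambda)/(\kappa-1)$. Then $|t\pm\sqrt{t^2-1}|=|\sqrt{1+v^2}\pm v|^2\le e^{2|v|}$. For $\kappa\ge4$ this gives
$$
U(\lambda)\le-c_{\rm q}+5\sqrt{|1-\lambda|},\qquad\lambda\in\mathbb C.\tag{1.6}
$$
In particular, $c_{\rm g}\le c_{\rm q}\le5$.

### 1.4 Main idea

The bound $W$ is certified by an algebraic inequality, which remains true when the gradients are replaced by arbitrary numbers. We substitute $\nabla f(x)=\lambda x$ with $\lambda$ negative or complex, although no function in $\mathcal S_{1,\kappa}$ has this gradient. A good global rate then bounds $U$ away from $[1,\kappa]$, while a good quadratic rate bounds $U$ on $[1,\kappa]$. If both rates are too good, the maximum principle gives $U(0)<0$, which is impossible.

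## 2 Attainable Rates: Methods and Convergence

We first establish the rates in Table 1 that are not in [3].

### 2.1 A frequency-domain criterion

Let $\mathsf n,\mathsf d$ be real polynomials of degree at most three with $\mathsf n(0)=\mathsf d(0)=1$, and put $G=\mathsf n/\mathsf d$. With $w$ acting as the backward shift, consider the recursion
$$
\bigl(\mathsf d(w)u\bigr)_k+h^2\bigl(\mathsf n(w)g\bigr)_k=0,\qquad k\ge3.\tag{2.1}
$$
We set $u_{-1}=0$ and $\varphi_{-1}=0$.

**Lemma 2.1.** *Let $r,\vartheta\in(0,1)$. Suppose that $\mathsf d$ has no zero in $|w|\le1/r$ and that $\operatorname{Re}[(1-\vartheta w)G(w)]>0$ on $|w|=1/r$. There are $\varepsilon_0,K>0$, independent of $f$ and the dimension, with the following property. If (2.1) holds, $B\ge\max_{j\le2}\|x_j\|$, and for all $n$*
$$
\Sigma_n:=\sum_{k=0}^nr^{-2k}\langle g_k,u_k-\vartheta u_{k-1}\rangle\ge-B^2-\varepsilon_0\sum_{k=0}^nr^{-2k}\|x_k\|^2,\tag{2.2}
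$$
*then $\|x_k\|\le KBr^k$. If $\vartheta=r^2$, then (2.2) holds for every $f\in\mathcal S_{1,\kappa}$.*

*Proof.* Write $\|v\|_n^2=\sum_{k\le n}r^{-2k}\|v_k\|^2$. By (2.1), $u=-h^2G(w)g+v$, where the generating function of $v$ is a polynomial of degree at most two divided by $\mathsf d$. The coefficients of this polynomial are $O(B)$, so $\|v\|_n\le K_1B$.

Apply Parseval's identity to $g$ truncated after index $n$. The positivity assumption gives, for some $\varepsilon_1>0$,
$$
\Sigma_n\le-\varepsilon_1\|g\|_n^2+K_2B\|g\|_n .
$$
By (1.4), $\|x\|_n\le K_3(\|g\|_n+B)$. For small $\varepsilon_0$, (2.2) therefore bounds $\|g\|_n$, and then $\|x\|_n$, by a multiple of $B$ that is independent of $n$.

Finally, $(1-\vartheta)I_{k\star}+\vartheta I_{k,k-1}\ge0$ reads $\langle g_k,u_k-\vartheta u_{k-1}\rangle\ge\varphi_k-\vartheta\varphi_{k-1}$. For $\vartheta=r^2$ the sum telescopes, and $\Sigma_n\ge r^{-2n}\varphi_n\ge0$. $\square$

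**Lemma 2.2.** *If $0<s\le t<1$ and $-1<v<1$, then*
$$
\operatorname{Re}\frac{(1+vw)(1-t^2w)}{(1-sw)(1-tw)}>0\qquad\text{for }|w|=1 .
$$

*Proof.* The case $w=-1$ is clear. Otherwise write $w=(1-i\nu)/(1+i\nu)$ with $\nu$ real, and put $[x]=(1-x)/(1+x)$. The fraction is a positive multiple of
$$
\frac{(1+i\nu[v])([t^2]+i\nu)}{([s]+i\nu)([t]+i\nu)} .
$$
Its real part has the sign of
$$
[t^2][s][t]+\nu^2\bigl([s]+[t]-[t^2]\bigr)+\nu^2[v]\bigl([t^2]([s]+[t])-[s][t]\bigr)+\nu^4[v].
$$
This is positive because $[t]\le[t^2]\le2[t]\le[s]+[t]$. $\square$

### 2.2 The global rate of HNAG$^{++}$

Put $\alpha=\sqrt2\,h$ and $b=1/(1+\alpha)$. In our variables, HNAG$^{++}$ is
$$
x_{k+1}=b(u_k+\alpha y_k),\qquad y_{k+1}=b(y_k-\alpha g_{k+1}).\tag{2.3}
$$
Starting from $y_0=x_0$ and returning $y_{N-1}$ makes it a scheme. The global factor proved in [3] is $b$. We improve it to $b^{4/3}$.

**Theorem 2.1** (Global constant $4\sqrt2/3$). *For every $\kappa>1$ there is $K_\kappa$ such that, for all $d$ and $f\in\mathcal S_{1,\kappa}$, the iterates (2.3) satisfy*
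$$
\|x_k\|^2+\|y_k\|^2\le K_\kappa\bigl(1+\sqrt{2/\kappa}\bigr)^{-4k/3}\bigl(\|x_0\|^2+\|y_0\|^2\bigr).
$$

*Proof.* Let $a=(1-h^2)b$. By (1.4), $u_{k+1}=a(u_k+\alpha y_k)-h^2g_{k+1}$. Eliminating $y$ gives (2.1) with
$$
\mathsf n(w)=1+b(2a-1)w,\qquad\mathsf d(w)=(1-aw)(1-bw).
$$
Take $r=b^{2/3}$ and $\vartheta=r^2$. After the substitution $w\mapsto w/r$, the function $(1-\vartheta w)G(w)$ has the form in Lemma 2.2, with $t=b^{1/3}$, $s=a/r\le t$ and $v=t(2a-1)$. Lemma 2.1 bounds $x_k$, and hence $g_k$. Since $b<r$, the second equation in (2.3) then bounds $y_k$. $\square$

### 2.3 A three-step family

Let $0<b<\varrho\le b^{2/3}<1$ now be parameters, and set
$$
\mathsf n(w)=(1+bw)\bigl(1-(b^2/\varrho)w\bigr),\qquad\mathsf d(w)=(1-bw)^2(1-\varrho^2w).
$$
In the original variables, (2.1) is
$$
(\mathsf d-h^2\mathsf n)(w)\,x=h^2(\mathsf d-\mathsf n)(w)\,\nabla f(x).\tag{2.4}
$$
The current gradient has coefficient zero, so the recursion is explicit. If $G(1)=\kappa$, it is also translation invariant. Started from $x_2=x_1=x_0$, it then has the form (1.1).

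**Theorem 2.2** (Intermediate rates). *For each $c\in(2,2\sqrt2)$ and all large $\kappa$, the parameters can be chosen so that (2.4) has global constant $8c/(4+c^2)$ and asymptotic constant $c$ on LAS functions.*

*Proof.* **Step 1: Parameters.** Put $b=e^{-ch/2}$ and $\varrho=e^{-c'h/2}$. As $h\to0$,
$$
h^2G(1)\to\frac{4(2c-c')}{c^2c'}
$$
uniformly for $2c/3\le c'\le c$. On this interval the limit decreases from $8/c^2>1$ to $4/c^2<1$. Hence for small $h$ some interior $c'$ gives $G(1)=\kappa$, and $c'\to8c/(4+c^2)$.

**Step 2: Global rate.** Apply Lemma 2.1 with $r=\varrho$ and $\vartheta=\varrho^2$. Positivity follows from Lemma 2.2 with $s=t=v=b/\varrho$. Thus $\|x_k\|\le K\varrho^k\|x_0\|$.

**Step 3: Asymptotic rate.** Fix $r\in(b,1)$ and take $\vartheta=b$. Since $\varrho^2\le b^2/\varrho\le b$, the function $(1-bw)G(w)$ is a convex combination of
$$
\frac{1+bw}{1-bw}\qquad\text{and}\qquad\frac{1+bw}{1-\varrho^2w}.
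$$
Both have positive real part for $|w|<1/b$.

Let $f$ be LAS. Integrating the derivative of $t^{-2}f(tx)$ over $[b,1]$ and using (1.2) gives $f(bx)-b^2f(x)=o(\|x\|^2)$. This difference has a Lipschitz gradient. Taylor's formula with increments of length $\varepsilon\|x\|$, for arbitrary $\varepsilon>0$, shows that its gradient is $o(\|x\|)$. Consequently,
$$
u(bx)=b\,u(x)+o(\|x\|),\qquad\varphi(bx)=b^2\varphi(x)+o(\|x\|^2).
$$
By Step 2, $x_k\to0$. Inequality (1.5) for the points $x_k$ and $bx_{k-1}$ now yields
$$
\langle g_k,u_k-bu_{k-1}\rangle\ge\varphi_k-r^2\varphi_{k-1}-o\bigl(\|x_k\|^2+\|x_{k-1}\|^2\bigr).
$$
Summing gives (2.2), with finitely many error terms absorbed into $B$. Hence $\|x_k\|=O(r^k)$ for every $r>b$. $\square$

**Remark 2.1.** These methods lie above the curve (1.3), because
$$
\frac{8c}{4+c^2}-\frac{c+8/c}3=\frac{(c^2-4)(8-c^2)}{3c(4+c^2)}>0 .
$$
A lower bound for all fixed-step methods therefore cannot be read off from the heavy-ball flow.

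## 3 The Structure of a Global Bound

In Sections 3–6, the letter $C$ and the constants in $O(\cdot)$ are absolute. In Sections 3–5 we assume that
$$
h\text{ is sufficiently small},\qquad c_{\rm g}>0,\qquad T\ge\kappa,\qquad H_{k,k-1}\ne0\ \text{ for all }k.\tag{3.1}
$$

These assumptions lose no generality in Theorems 4.1 and 5.1. If either of the first two fails, those theorems follow from $c_{\rm g}\le c_{\rm q}\le5$ by enlarging $C$. Repeating a method from its own output multiplies $T$, preserves $c_{\rm q}$ and does not decrease $c_{\rm g}$. Finally, $c_{\rm g}$ and $c_{\rm q}$ are continuous in the coefficients, because all the gradients are $\kappa$-Lipschitz. So the last condition can be arranged by perturbation.

### 3.1 A circulation

A *run* is a scalar sequence obtained from (1.1) by choosing $x_0$ and the $N$ gradient values arbitrarily. It determines $g_k$ and $u_k$ for $k<N$. A *circulation* is a family of weights $m_{ij}\ge0$ on directed edges $i\to j$, $i\ne j$, with equal inflow and outflow at each node.

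**Lemma 3.1.** *There is a circulation $m$ on $\{\star,0,\dots,N-1\}$ such that every real run satisfies*
$$
x_N^2+\sum_{i,j}m_{ij}\,g_i(u_i-u_j)\le Wx_0^2.\tag{3.2}
$$

*Proof.* Maximize $\|x_N\|^2$ subject to $\|x_0\|^2\le1$ and (1.5) for $i\ne j$. The variables are the numbers $\varphi_i$ and the positive semidefinite Gram matrix of $x_0$ and the gradients. By interpolation, this convex program has value $W$.

By (3.1), $P_k$ has degree exactly $k$. So there is $\lambda\in(1,\kappa)$ for which $0,P_0(\lambda),\dots,P_{N-1}(\lambda)$ are distinct. For $f(x)=\lambda x^2/2$ and $x_0=1/2$,
$$
I_{ij}=\tfrac12(\lambda-1)(1-h^2\lambda)(x_i-x_j)^2>0 .
$$
Slater's condition therefore gives multipliers $m_{ij},\tau\ge0$ such that
$$
\|x_N\|^2+\sum m_{ij}I_{ij}+\tau(1-\|x_0\|^2)\le W
$$
for all values of the variables. Since the $\varphi_i$ are free, their coefficients vanish, so $m$ is a circulation. Evaluating at zero gives $\tau\le W$, and scaling gives (3.2). $\square$

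### 3.2 Elimination of nodes

Set $m^N=m$ and remove the nodes in reverse order, as follows. Given a circulation $m^{k+1}$ on $\{\star,0,\dots,k\}$, let $D_k$ be the flow through $k$. For $i,j\in\{\star,0,\dots,k-1\}$, define
$$
\pi_i=\frac{m^{k+1}_{ik}}{D_k},\qquad\sigma_j=\frac{m^{k+1}_{kj}}{D_k},\qquad
m^k_{ij}=m^{k+1}_{ij}+D_k\pi_i\sigma_j\quad(i\ne j).
$$
The probability vectors $\pi,\sigma$ depend on $k$; if $D_k=0$, choose them arbitrarily. Then $m^k$ is again a circulation.

All functions on the nodes are taken to vanish at $\star$. For two such functions, put
$$
Z_k(v,v')=\sum_{i,j}m^k_{ij}\,v_i(v'_i-v'_j),
$$
$$
q_k(v)=\sqrt{D_k}\sum_i\pi_i(v_k-v_i),\qquad p_k(v)=\sqrt{D_k}\sum_j\sigma_j(v_k-v_j).
$$
Comparing the path $i\to k\to j$ with the edge $i\to j$ gives the basic identity
$$
Z_{k+1}(v,v')=Z_k(v,v')+q_k(v)\,p_k(v'),\qquad Z_0=0.\tag{3.3}
$$

Since inflow equals outflow,
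$$
E_k(v):=\sum_{i,j}m^k_{ij}|v_i-v_j|^2=2\operatorname{Re}Z_k(\bar v,v).
$$
Write $E_k=Q_k+R_k$, where $R_k(v)=\sum_im^k_{i\star}|v_i|^2$ collects the edges that end at $\star$. The edges into $k$ are counted in $Q_{k+1}$, so
$$
|q_k(v)|^2\le D_k\sum_i\pi_i|v_k-v_i|^2\le Q_{k+1}(v).\tag{3.4}
$$
Let $\mathbf 1$ equal one at every node except $\star$, and let $Q_k(\cdot,\cdot)$ be the polar form of $Q_k$. Then
$$
Z_k(v,\mathbf 1)=\sum_im^k_{i\star}v_i,\qquad Z_k(\mathbf 1,v)=\sum_jm^k_{\star j}v_j=Q_k(\mathbf 1,v).\tag{3.5}
$$

Elimination turns the terminal inequality (3.2) into an inequality at each step. For a complex run, define
$$
S_k=W|x_0|^2-\operatorname{Re}Z_k(\bar g,u),\qquad\ell_k=\frac{p_k(u)+h^2q_k(g)}{2h}.
$$

**Lemma 3.2.** *Every complex run satisfies $|x_N|^2\le S_N$ and $|\ell_k|^2\le S_k$ for $k<N$.*

*Proof.* Separating real and imaginary parts reduces the claim to real runs. The first inequality is then (3.2).

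Suppose that $S_{k+1}\ge0$ on all runs. If $D_k=0$, then $\ell_k=0$ and $S_k=S_{k+1}$. Otherwise, note that $S_k$ does not depend on the gradient value at $x_k$, and by (1.4) neither does $\ell_k$. Choose this value so that $p_k(u)=h^2q_k(g)=h\ell_k$. By (3.3), $0\le S_{k+1}=S_k-\ell_k^2$. Backward induction completes the proof. $\square$

### 3.3 Runs with constant curvature

For $\lambda\in\mathbb C$, take the run with $x_0=1$ and gradient values $\lambda x_k$. Its points are $z_k=P_k(\lambda)$, and
$$
\begin{aligned}
S_k(\lambda)&=W+\operatorname{Re}\bigl[(1-\bar\lambda)(1-h^2\lambda)Z_k(\bar z,z)\bigr],\\
2h\,\ell_k(\lambda)&=(1-h^2\lambda)\,p_k(z)-h^2(1-\lambda)\,q_k(z).
\end{aligned}\tag{3.6}
$$
The run with $\lambda=0$ has $z=\mathbf 1$ and will be our reference. Put
$$
A_k=S_k(0)=W+Q_k(\mathbf 1),\qquad\gamma_k=\frac{q_k(\mathbf 1)}{\sqrt{A_{k+1}}},\qquad
t_k=1-\frac{A_k}{A_{k+1}}=\frac{q_k(\mathbf 1)p_k(\mathbf 1)}{A_{k+1}} .
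$$

**Lemma 3.3.** *We have $0\le\gamma_k\le1$, $\ 0\le p_k(\mathbf 1)\le3h\sqrt{A_{k+1}}$, and*
$$
0\le t_k\le\min\{2h,\,3h\gamma_k\},\qquad\sum_{k<N}t_k\ge(c_{\rm g}-Ch)T.\tag{3.7}
$$

*Proof.* Both $q_k(\mathbf 1)=\sqrt{D_k}\,\pi_\star$ and $p_k(\mathbf 1)=\sqrt{D_k}\,\sigma_\star$ are nonnegative. By (3.4), $\gamma_k\le1$. Lemma 3.2 gives $p_k(\mathbf 1)\le2h\sqrt{A_k}+h^2\sqrt{A_{k+1}}$, which implies the stated bound on $p_k(\mathbf 1)$ and $t_k\le3h\gamma_k$.

It also implies $A_{k+1}\le(\sqrt{A_k}+h\sqrt{A_{k+1}})^2$, so $1-t_k\ge(1-h)^2$. Finally, $A_0=W$ and $A_N\ge P_N(0)^2=1$. Hence $-\sum\log(1-t_k)\ge c_{\rm g}T$, which gives the last claim. $\square$

## 4 The HNAG$^{++}$ End: Negative Curvature

### 4.1 An extrapolation inequality

A good global bound limits how fast a method can diverge on a concave quadratic. The factor $3/2$ below is what produces the constant $4\sqrt2/3$.

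**Proposition 4.1.** *Under (3.1), for $2\le\xi\le h^{-1/3}$,*
$$
U\bigl(1-\xi^2/2\bigr)\le2\xi-\tfrac32c_{\rm g}+C\xi^{-1/6}.
$$

The proof uses the splitting $E_k=Q_k+R_k$. By (3.4), only $Q_k$ can drive the growth of $E_k$. We show that the growth of $A_k$ forces part of the energy into $R_k$.

*Proof.* Let $\lambda=1-\xi^2/2$, $\tau=h\xi$ and $\eta=\xi^{-1/6}$. Then $\tau\le\xi^{-2}\le1/4$ and $\tau^2\le h/\xi$.

**Step 1: Growth of the energy.** By (3.6),
$$
F_k:=\frac{4S_k(\lambda)}{\xi^2(1-h^2\lambda)}=F_0+E_k(z),\qquad F_0>0 .
$$
Define
$$
\hat q_k=\frac{q_k(z)}{\sqrt{F_{k+1}}},\qquad\hat p_k=\frac{p_k(z)}{\tau\sqrt{F_{k+1}}},\qquad\delta_k=1-\hat q_k^2\in[0,1].
$$
Identity (3.3) gives $F_k/F_{k+1}=1-2\tau\hat p_k\hat q_k$. Since $1-h^2\lambda\ge1$, Lemma 3.2 gives $|p_k(z)|\le\tau\sqrt{F_k}+\frac{\tau^2}2|q_k(z)|$. Therefore $|\hat p_k|\le1+\tau|\hat p_k|+\tau/2$, and so $|\hat p_k|\le1+2\tau$. Using $|\hat q_k|\le1-\delta_k/2$, we get
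$$
\log(F_{k+1}/F_k)\le2\tau-\tau\delta_k+C\tau^2 .
$$
Let $\bar\delta$ be the mean of $\delta_0,\dots,\delta_{N-1}$. Since $P_N(\lambda)^2\le S_N(\lambda)=WF_N/F_0$, summing gives
$$
U(\lambda)\le2\xi-c_{\rm g}-\xi\bar\delta+C/\xi .
$$
It remains to prove
$$
c_{\rm g}\le2\xi\bar\delta+C\eta.\tag{4.1}
$$
Because $c_{\rm g}\le5$, we may assume $\xi\bar\delta\le3$. Then
$$
\sum_k\sqrt{\delta_k}\le2\eta^3N.\tag{4.2}
$$

**Step 2: Alignment with the reference run.** Let $\beta_k=Z_k(\mathbf 1,z)/\sqrt{A_kF_k}$. By (3.5), $|\beta_k|\le1$. The form $Q_{k+1}-q_k^2$ is positive semidefinite by (3.4). Its Cauchy–Schwarz inequality gives
$$
|\beta_{k+1}-\gamma_k\hat q_k|\le\sqrt{\delta_k},\qquad\text{and hence}\qquad\bigl||\beta_{k+1}|-\gamma_k\bigr|\le2\sqrt{\delta_k}.\tag{4.3}
$$
By (3.3),
$$
\beta_k=\frac{\beta_{k+1}-\tau\gamma_k\hat p_k}{\sqrt{(1-t_k)(1-2\tau\hat p_k\hat q_k)}}
=\beta_{k+1}-\tau\hat p_k(\gamma_k-\hat q_k\beta_{k+1})+O(h).
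$$
Here $\gamma_k-\hat q_k\beta_{k+1}=\gamma_k\delta_k+\hat q_k(\gamma_k\hat q_k-\beta_{k+1})$, which has modulus at most $2\sqrt{\delta_k}$. With (4.2), this yields
$$
\sum_k|\beta_{k+1}-\beta_k|\le C\eta^{-3}T.\tag{4.4}
$$

**Step 3: Energy on the edges into $\star$.** We track a truncation of $R_k(z)/F_k$. Set
$$
\psi^k_i=\min\Bigl\{\frac{z_i^2}{F_k},\ \frac1{\eta^2A_k}\Bigr\},\qquad
\mathcal R_k=Z_k(\psi^k,\mathbf 1),\qquad J_k=q_k(\psi^{k+1})\,p_k(\mathbf 1).
$$
By (3.4) and (3.5), $0\le\mathcal R_{k+1}\le R_{k+1}(z)/F_{k+1}\le\delta_k$.

Put $\tau'=2\tau(1+2\tau)<1$. Both $F_k/F_{k+1}$ and $A_k/A_{k+1}$ are at least $1-\tau'$, so $\psi^{k+1}\ge(1-\tau')\psi^k$. Hence (3.3) and (3.5) give
$$
\mathcal R_{k+1}\ge(1-\tau')\mathcal R_k+J_k.\tag{4.5}
$$
As a function of $z_i$, the value $\psi_i^{k+1}$ has Lipschitz constant $2/(\eta\sqrt{A_{k+1}F_{k+1}})$. By (3.4) and Lemma 3.3,
$$
|J_k|\le6h/\eta.\tag{4.6}
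$$

We claim the sharper bound
$$
J_k\ge t_k-15h\eta^{-2}\sqrt{\delta_k}\qquad\text{if }\gamma_k\ge\eta\text{ and }\sqrt{\delta_k}\le\eta.\tag{4.7}
$$
Indeed, $\gamma_k^2=D_k\pi_\star^2/A_{k+1}$ and $D_k\pi_\star\le A_{k+1}$. It follows that
$$
\pi_\star\ge\eta^2,\qquad D_k\ge\eta^2A_{k+1},\qquad t_k\le\sigma_\star=\frac{p_k(\mathbf 1)}{\sqrt{D_k}}\le\frac{3h}\eta .
$$
Let $v_i=z_i\sqrt{D_k/F_{k+1}}$ and $\bar v=\sum_i\pi_iv_i$. Then $v_k-\bar v=\hat q_k$ and $\sum_i\pi_i(v_k-v_i)^2\le1$. So the variance of $v$ under $\pi$ is at most $\delta_k$. Since $v_\star=0$, we obtain $\pi_\star\bar v^2\le\delta_k$, and thus $|\bar v|\le\sqrt{\delta_k}/\eta\le1$.

Also $\min\{v_i^2,1\}\le D_k\psi_i^{k+1}\le v_i^2$ and $v_k^2\ge1-\delta_k-2|\bar v|$. Therefore
$$
J_k\ge\sigma_\star\bigl(\min\{v_k^2,1\}-\bar v^2-\delta_k\bigr)\ge\sigma_\star\bigl(1-5\sqrt{\delta_k}/\eta\bigr),
$$
which proves (4.7).

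**Step 4: Summation with a cutoff.** Let $\chi$ vanish on $[0,3\eta]$, equal one on $[4\eta,\infty)$, and be affine in between. Put $\chi_k=\chi(|\beta_{k+1}|)$. For every $k$,
$$
\chi_kJ_k\ge t_k-18h\eta-15h\eta^{-2}\sqrt{\delta_k}.\tag{4.8}
$$
If $\sqrt{\delta_k}>\eta$, this follows from (4.6) and $t_k\le2h$. Otherwise we use (4.3). If $\chi_k>0$, then $\gamma_k\ge\eta$ and (4.7) applies. If $\chi_k<1$, then $\gamma_k\le6\eta$ and $t_k\le18h\eta$. These two facts give (4.8).

Summing (4.8) and using (3.7) and (4.2),
$$
\sum_k\chi_kJ_k\ge(c_{\rm g}-C\eta)T.\tag{4.9}
$$

For the opposite bound, put $\widetilde{\mathcal R}_k=\min\{\mathcal R_k,3\eta^5\}$. Then
$$
J_k\le\widetilde{\mathcal R}_{k+1}-\widetilde{\mathcal R}_k+\tau'\widetilde{\mathcal R}_k .
$$
This follows from (4.5) when $\mathcal R_{k+1}\le3\eta^5$. Otherwise the right side is at least $3\tau'\eta^5\ge6h/\eta$, and (4.6) applies.

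Multiply by $\chi_k$ and sum by parts. Since $\widetilde{\mathcal R}_0=0$ and $\widetilde{\mathcal R}_{k+1}\le\delta_k$, (4.4) gives
$$
\sum_k\chi_kJ_k\le3\eta^5\Bigl(1+\eta^{-1}\sum_k|\beta_{k+1}-\beta_k|\Bigr)+\tau'N\bar\delta\le(2\xi\bar\delta+C\eta)T .
$$
Together with (4.9), this proves (4.1). $\square$

### 4.2 The lower bound

We now transfer this information from large negative $\lambda$ to $\lambda=0$.

**Theorem 4.1** (Price of the refined rate). *There is an absolute constant $C$ such that, for all $\kappa\ge4$ and $N\ge1$, every fixed-step method satisfies*
$$
c_{\rm g}\le\frac{4\sqrt2}3+C\bigl(2\sqrt2-c_{\rm q}\bigr)_+^{1/7}+C\kappa^{-1/192}.
$$

*Proof.* Assume (3.1). Put $c=\min\{c_{\rm q},2\sqrt2\}$ and $\Gamma=\frac32c_{\rm g}-2\sqrt2\le5$. We may suppose that $\Gamma>0$.

Let $\xi_0=C_1\Gamma^{-6}$. We choose the absolute constant $C_1$ so large that $\xi_0\ge2$ and the error term in Proposition 4.1 is at most $\Gamma/2$ for $\xi\ge\xi_0$. Let $M=h^{-1/3}$. If $M\le\xi_0$, then $\Gamma\le Ch^{1/18}$ and the claim holds. Otherwise define $\Theta>0$ by $\xi_0\cosh\Theta=M$.

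On the rectangle $0\le\operatorname{Re}\zeta\le\pi/2$, $|\operatorname{Im}\zeta|\le\Theta$, consider the subharmonic function
$$
V(\zeta)=U(1-\xi^2/2)+c-2\operatorname{Re}\xi,\qquad\xi=\xi_0\sin\zeta .
$$
Throughout the rectangle, $|\xi|\le M$ and $\operatorname{Re}\xi\ge0$. We have three boundary estimates.

- On the left side, $\xi$ is imaginary and $1-\xi^2/2\in[1,\kappa]$, so $V\le0$.
- On the right side, $\xi\in[\xi_0,M]$, so Proposition 4.1 gives $V\le-\Gamma/2$.
- On the horizontal sides, (1.6) gives $V\le4M$.

Since $\cos(3\pi/8)>1/3$ and $\cosh(3\Theta/2)\ge\frac12(M/\xi_0)^{3/2}$, the harmonic function
$$
-\frac\Gamma\pi\operatorname{Re}\zeta+36\,\xi_0^{3/2}M^{-1/2}\operatorname{Re}\cos\Bigl(\tfrac32\bigl(\zeta-\tfrac\pi4\bigr)\Bigr)
$$
dominates $V$ on the boundary, and hence inside.

Evaluate at $\zeta=\arcsin(\sqrt2/\xi_0)\ge\sqrt2/\xi_0$. There $V=U(0)+c-2\sqrt2=c-2\sqrt2$, so
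$$
\Gamma^7\le C(2\sqrt2-c)+C\,\Gamma^{-9}h^{1/6}.
$$
Thus $\Gamma\le C(2\sqrt2-c)^{1/7}$ or $\Gamma\le Ch^{1/96}$. $\square$

## 5 The HNAG$^+$ End: Complex Curvature

### 5.1 Recovering the HNAG$^+$ flow

On $f(x)=\lambda x^2/2$, and without its gradient damping term, the HNAG$^+$ flow of [3] is
$$
X'=2(Y-X),\qquad Y'=(1-\lambda)X-Y.\tag{5.1}
$$
Its eigenvalues are $s(\lambda)=\frac12(-3+\sqrt{9-8\lambda})$ and $-3-s(\lambda)$. For $|\lambda|\le1$ we have $\operatorname{Re}s(\lambda)\ge-1$.

We show that the certificate of any nearly optimal method contains an approximate solution of (5.1).

**Proposition 5.1.** *Assume (3.1), and put $\varepsilon=(2-c_{\rm g})_++h$. For $|\lambda|\le1$,*
$$
U(\lambda)\le2\operatorname{Re}s(\lambda)+C\varepsilon^{1/3}.
$$

*Proof.* **Step 1: The reference run is nearly extremal.** Let $\varepsilon_k=h+1-t_k/(2h)\in[h,2]$. By (3.7), the mean of the $\varepsilon_k$ is at most $C\varepsilon$.

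Put $\gamma_k'=\ell_k(0)/\sqrt{A_k}\in[-1,1]$. By (3.6), $t_k/(2h)=\gamma_k\gamma_k'+O(h)$. Since $0\le\gamma_k\le1$, both $\gamma_k$ and $\gamma_k'$ equal $1-O(\varepsilon_k)$. Hence
$$
\frac{q_k(\mathbf 1)}{\sqrt{A_k}}=1+O(\varepsilon_k),\qquad
\frac{p_k(\mathbf 1)}{2h\sqrt{A_k}}=1+O(\varepsilon_k),\qquad
\frac{A_k}{A_{k+1}}=1-2h+O(h\varepsilon_k).\tag{5.2}
$$

**Step 2: Projection onto the reference run.** The polar form of $S_k$, evaluated on the runs with curvatures $0$ and $\lambda$, is
$$
S_k(0,\lambda)=W+\tfrac12\bigl[(1-h^2\lambda)Z_k(\mathbf 1,z)+(1-\lambda)Z_k(z,\mathbf 1)\bigr].
$$
Define
$$
X_k=\frac{Z_k(\mathbf 1,z)}{A_k},\qquad Y_k=\frac{S_k(0,\lambda)}{A_k},\qquad\Phi_k=\frac{E_k(z)+S_k(\lambda)}{A_k}.
$$
Then $(X_0,Y_0,\Phi_0)=(0,1,1)$, and Cauchy–Schwarz gives $|X_k|^2+|Y_k|^2\le\Phi_k$. By (3.3), (3.4) and Lemma 3.2,
$$
|q_k(z)|^2\le E_{k+1}(z)\le E_k(z)+2|q_k(z)||p_k(z)|,\qquad
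|p_k(z)|\le Ch\sqrt{S_k(\lambda)}+Ch^2|q_k(z)| .
$$
For small $h$, it follows that $E_{k+1}(z)\le CA_k\Phi_k$ and $|p_k(z)|\le Ch\sqrt{A_k\Phi_k}$.

Apply Cauchy–Schwarz to the semidefinite forms $Q_{k+1}-|q_k|^2$ and $S_k-|\ell_k|^2$. By Step 1, each is $O(\varepsilon_kA_k)$ on the reference run. Thus
$$
|Z_{k+1}(\mathbf 1,z)-q_k(\mathbf 1)q_k(z)|+|A_kY_k-\ell_k(0)\ell_k(\lambda)|\le CA_k\sqrt{\varepsilon_k\Phi_k}.
$$
Moreover, $Z_{k+1}(\mathbf 1,z)=A_kX_k+O(hA_k\sqrt{\Phi_k})$. With (3.6) and Step 1, we conclude that
$$
\frac{q_k(z)}{\sqrt{A_k}}=X_k+O\bigl(\sqrt{\varepsilon_k\Phi_k}\bigr),\qquad
\frac{p_k(z)}{2h\sqrt{A_k}}=Y_k+O\bigl(\sqrt{\varepsilon_k\Phi_k}\bigr).
$$

Substituting these estimates and (5.2) into (3.3) gives
$$
\begin{aligned}
X_{k+1}&=X_k+2h(Y_k-X_k)+O\bigl(h\sqrt{\varepsilon_k\Phi_k}\bigr),\\
Y_{k+1}&=Y_k+h\bigl((1-\lambda)X_k-Y_k\bigr)+O\bigl(h\sqrt{\varepsilon_k\Phi_k}\bigr),\\
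\Phi_{k+1}&\le(1-2h+Ch\varepsilon_k)\Phi_k+Ch\bigl(|X_k|^2+|Y_k|^2\bigr).
\end{aligned}\tag{5.3}
$$

**Step 3: A Lyapunov estimate.** The eigenvectors $(2,2+s)$ and $(2,-1-s)$ of (5.1) are bounded, and their determinant has modulus at least $2$. Let $|\cdot|_\lambda$ be the Euclidean norm of the coordinates in this basis. It is equivalent to the usual norm, uniformly for $|\lambda|\le1$.

Put $\eta=\varepsilon^{1/3}$, so that $h^{1/3}\le\eta\le2$, and define
$$
\mathcal V_k=|(X_k,Y_k)|_\lambda^2+\eta\,\Phi_k .
$$
Since $\operatorname{Re}s\ge-1$ and $\Phi_k\le\mathcal V_k/\eta$, (5.3) implies
$$
\mathcal V_{k+1}\le\Bigl(1+h\bigl[2\operatorname{Re}s+C\eta+C\sqrt{\varepsilon_k/\eta}\,\bigr]\Bigr)\mathcal V_k .
$$
The mean of $\sqrt{\varepsilon_k/\eta}$ is at most $C\eta$. Hence $\Phi_N\le C\eta^{-1}\exp\bigl((2\operatorname{Re}s+C\eta)T\bigr)$.

Finally, $|P_N(\lambda)|^2\le A_N\Phi_N$ and $A_N\le W(1-2h)^{-N}\le e^{C\varepsilon T}$. Since $T\ge\kappa$, the prefactor $C\eta^{-1}$ contributes at most $C\eta$ to $U(\lambda)$. $\square$

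### 5.2 The lower bound

**Theorem 5.1** (Rigidity of the optimal global rate). *There is an absolute constant $C$ such that, for all $\kappa\ge4$ and $N\ge1$, every fixed-step method satisfies*
$$
c_{\rm q}\le2+C(2-c_{\rm g})_+^{1/9}+C\kappa^{-1/18}.
$$

*Proof.* Assume (3.1) and $\Gamma:=c_{\rm q}-2>0$. The function $V=U-2\operatorname{Re}s$ is subharmonic near the closed unit disc, and $V(0)=0$.

By Proposition 5.1, $V\le C\varepsilon^{1/3}$ on the unit circle. On the arc $|\arg\lambda|\le\Gamma^2/100$, (1.6) gives
$$
V(\lambda)\le-\Gamma+5\sqrt{|1-\lambda|}\le-\Gamma/2 .
$$
The mean value inequality now yields
$$
0\le C\varepsilon^{1/3}-\frac{\Gamma^3}{200\pi}.
$$
Thus $\Gamma\le C\varepsilon^{1/9}$. $\square$

## 6 Asymptotic Rates

The number $c_{\rm q}$ measures a uniform bound over quadratics, whereas an asymptotic constant concerns one function at a time. The Remez inequality connects the two.

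**Theorem 6.1** (Both ends of the trade-off). *Suppose that a fixed-step scheme has global constant $c_1$, and has asymptotic constant $c_2$ on the scalar quadratics $\lambda x^2/2$, $1\le\lambda\le\kappa$. Then*
$$
c_1\le\frac{4\sqrt2}3+C\bigl(2\sqrt2-c_2\bigr)_+^{1/7},\qquad c_2\le2+C(2-c_1)_+^{1/9}.\tag{6.1}
$$
*Consequently, whether asymptotic constants are taken on the quadratic, the $\mathcal C^2$ or the LAS functions in $\mathcal S_{\mu,L}$, the following hold.*

1. *Among schemes with asymptotic constant at least $2\sqrt2$, the largest global constant is $4\sqrt2/3$. It is attained by HNAG$^{++}$.*
2. *Among schemes with global constant $2$, the largest asymptotic constant is $2$. It is attained by HNAG$^+$.*

*Proof.* Fix $\kappa$, and let $P_N$ be the output polynomial of the $N$-step method. Suppose that $\limsup_N|P_N(\lambda)|^{2/N}\le r$ for every $\lambda\in[1,\kappa]$, and let $r'>r$. The closed sets
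$$
\Omega_n=\bigl\{\lambda\in[1,\kappa]:P_N(\lambda)^2\le n\,(r')^N\text{ for all }N\bigr\}
$$
increase to $[1,\kappa]$. Given $\delta\in(0,1)$, one of them therefore has relative measure at least $1-\delta$.

The Remez inequality [2] bounds a polynomial of degree at most $N$ on an interval by its maximum modulus on such a subset, multiplied by the value of the $N$th Chebyshev polynomial at $(1+\delta)/(1-\delta)$. Hence
$$
\max_{[1,\kappa]}P_N^2\le n\,(r')^N\Bigl(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Bigr)^{2N}.
$$
Since $\delta$ and $r'$ are arbitrary, $\liminf_Nc_{\rm q}\ge\sqrt\kappa\log(1/r)=c_2+o(1)$ as $\kappa\to\infty$. By definition, $\liminf_Nc_{\rm g}\ge c_1+o(1)$. Letting $N\to\infty$ and then $\kappa\to\infty$ in Theorems 4.1 and 5.1 proves (6.1).

Each of the three classes contains the scalar quadratics and is contained in the LAS class. Attainment therefore follows from Theorem 2.1 and [3, Sections 4 and 5]. $\square$

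**Remark 6.1.** The endpoint values in Theorem 6.1 are exact, but we do not claim that the exponents $1/7$ and $1/9$ are. Since
$$
2-\frac{8c}{4+c^2}=\frac{2(c-2)^2}{4+c^2},
$$
Theorem 2.2 shows that $1/9$ cannot be replaced by any exponent larger than $1/2$.

**Remark 6.2.** Both guarantees refer to the same output, and the global one must hold in all dimensions. The theorems do not cover coefficients chosen from observed gradients, as in line search or adaptive restart, or guarantees that hold only in expectation over random coefficients.
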